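# Sharp Staleness Thresholds for Asynchronous Double-pass Gradient Sparsification with a Constant Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asynchronous Double Squeeze (A-DS) combines stale gradients with error-compensated compression on both the uplink and the downlink. Its analysis permits staleness $O(K^{1/4})$ in a run of $K$ iterations, against $O(K^{1/2})$ without compression. We determine when this loss is real. Our setting has a fixed dimension, a constant learning rate, stochastic gradients with bounded fourth moments, and deterministic schedules in which the staleness and the gap between two selections of a worker are at most $T$. For Top-$q$ with $q\le d-2$, and for every sparsifier whose mean is nonlinear on a coordinate hyperplane, the exponent $1/4$ cannot be improved. If the law of the stochastic gradient is $\beta$-Hölder in weighted total variation and has uniformly positive mass at zero, the exact worst-case exponent for these sparsifiers is $(1+\beta)/4$. We obtain these thresholds from convergence bounds that match up to constants. We also show that staleness $O(K^{1/2})$ is tolerated by Top-$q$ under additive Gaussian noise, and by Random-$q$ without any regularity of the noise.

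## 1 INTRODUCTION

Consider the stochastic optimization problem

$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$

where $f$ is smooth and possibly non-convex. A query at $x$ returns a random vector with law $P_x$ and mean $\nabla f(x)$. The main example is $f=\mathbb E_\xi F(\cdot,\xi)$, with $P_x$ the law of $\nabla F(x,\xi)$.

The A-DS method of [Yan et al., 2021] solves (1) with $N$ workers and a master. In each iteration the master averages $M$ compressed messages, compresses the average and broadcasts it. Every process keeps its compression error in a buffer and adds it to its next input. Yan et al. give the rate $O(1/\sqrt{MK})$ when the staleness satisfies $T=O(K^{1/4}M^{-3/4})$. They observe that the exponent of $K$ becomes $1/2$ if compression is switched off.

This gap could be an artifact of bounding each buffer separately, since the errors of different workers might cancel. We show that, for regular noise, their fluctuations do cancel, but their common mean remains. That mean displaces the model, and the displacement is harmful when it varies with $x$. Under the assumptions of Section 4.1, and for constant learning rates, our contributions are the following.

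- For Top-$q$ with $1\le q\le d-2$, and all other *value-dependent* sparsifiers, the best worst-case error of A-DS under $\beta$-regular noise is
$$\Theta\Big(\frac1{\sqrt{MK}}+\Big(\frac TK\Big)^{2/(3-\beta)}\Big),\qquad 0\le\beta\le1,$$
when $T$ exceeds a constant and $M^3T$ is at most a small constant times $K$. The staleness threshold in this range is therefore $K^{(1+\beta)/4}M^{-(3-\beta)/4}$.
- The case $\beta=0$ imposes no regularity, so the condition of Yan et al. is sharp in both $K$ and $M$. For Top-$q$, the obstruction occurs on a convex objective that is a weighted average of six smooth functions.
- Sparsifiers with a linear mean, such as Random-$q$, satisfy the upper bound for $\beta=1$ without any regularity of the noise.

**Notation.** The Euclidean norm is $|\cdot|$, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The $l$-th coordinate of $v$ is $(v)_l$, and $\mathbf e_l$ is the $l$-th unit vector. The error of a run is
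$$\mathcal E=\frac1K\sum_{k=1}^K\mathbb E|\nabla f(x_k)|^2 .$$
Constants $c,C>0$ and $\rho\in[1/2,1)$ may change between lines. They may depend on $d$, the uplink compressor and the constants in the assumptions, but never on $M,N,T,K$ or the learning rate.

## 2 RELATED WORK

**Error feedback with many workers.** The synchronous analysis of [Tang et al., 2019] contains a term of order $K^{-2/3}$ and gives linear speedup once $K\gtrsim N^3$. For random sparsification, [Murata and Suzuki, 2019] show that the compression term decreases with the number of workers. Our result for linear means extends their observation to A-DS. The analyses of [Alistarh et al., 2018] and [Li and Li, 2022] place an assumption directly on the compression error after averaging over workers. We derive a bound on that average from properties of the noise.

**Asynchrony.** The exponent $1/2$ without compression is due to [Lian et al., 2015]. Li and Li identify the effect of stale buffers under partial participation, and [Yang et al., 2025] give upper bounds for asynchronous error feedback with heterogeneous data.

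**Lower bounds.** The lower bounds of [Huang et al., 2022] cover a broad class of compressed algorithms. They are nearly attained by a different method and have no $K^{-2/3}$ term. The tight analyses of [Thomsen et al., 2025, 2026] concern linear convergence with exact gradients. Our lower bound is specific to A-DS and is driven by noise. We know of no earlier matching bounds for its staleness threshold.

**Buffers as Markov chains.** The preprint [arXiv:2612.43280] studies the ergodicity of a Top-$q$ buffer with the model frozen, for statistical inference with decayed error feedback. We use frozen chains as well. We treat their dependence on the model by the classical method for stochastic approximation with Markovian noise [Benveniste et al., 1990].

Table 1: Staleness that preserves the rate $O(1/\sqrt{MK})$, for fixed $M$.

| Method | Noise | Staleness | Shown sharp here |
|---|---|---|---|
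| No compression [Lian et al., 2015] | general | $K^{1/2}$ | – |
| A-DS, Top-$q$ [Yan et al., 2021] | general | $K^{1/4}$ | ✓ |
| A-DS, Top-$q$ (this paper) | $\beta$-regular | $K^{(1+\beta)/4}$ | ✓ |
| A-DS, Random-$q$ (this paper) | general | $K^{1/2}$ | – |

## 3 ASYNCHRONOUS DOUBLE SQUEEZE

### 3.1 Local View

The workers use a compressor $Q$ and the master uses $Q_0$. Each call has fresh independent randomness. Write $R(v)=v-Q(v)$ and $R_0(v)=v-Q_0(v)$. A worker with buffer $\delta$ and stochastic gradient $g$ sends $Q(\delta+g)$ and keeps $R(\delta+g)$. The master does the same with the average of the selected messages. Put $\chi=0$ if $Q_0$ is the identity, and $\chi=1$ otherwise.

A *sparsifier* is a compressor with $(Q(v))_l\in\{(v)_l,0\}$ for every $l$. This is the uplink class recommended by Yan et al. We call a sparsifier *value-dependent* if $v\mapsto\mathbb EQ(v)$ is not linear on some coordinate hyperplane.

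Top-$q$, which keeps the $q$ entries of largest magnitude, is value-dependent for $1\le q\le d-2$: it fixes each $\mathbf e_l$ but not $\mathbf e_1+\dots+\mathbf e_{d-1}$. Random-$q$ has the linear mean $(q/d)v$.

### 3.2 Global View

All buffers start at zero, and $x_j=x_1$ for $j\le1$. Iteration $k$ selects a set $S_k$ of $M$ workers. Given the past, each $i\in S_k$ independently draws $g_k^i\sim P_{x_{k-\tau_k^i}}$. With learning rate $\gamma>0$, the updates are

$$\begin{aligned}
\delta_k^i&=R(\delta_{k-1}^i+g_k^i)\quad(i\in S_k), &\Delta_k&=\frac1M\sum_{i\in S_k}(\delta_{k-1}^i+g_k^i-\delta_k^i),\\
\delta_k&=R_0(\delta_{k-1}+\Delta_k), &x_{k+1}&=x_k-\gamma(\delta_{k-1}+\Delta_k-\delta_k).
\end{aligned}$$

The other workers keep their buffers.

**Lemma 1.** *Let $\bar g_k=\frac1M\sum_{i\in S_k}g_k^i$ and $\Omega_k=\delta_k+\frac1M\sum_{i=1}^N\delta_k^i$. For $1\le j\le k$,*
$$x_k-x_j=-\gamma\sum_{t=j}^{k-1}\bar g_t+\gamma(\Omega_{k-1}-\Omega_{j-1}). \tag{2}$$

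**Remark 1.** Yan et al. include only the selected workers in $\Omega_k$. When $S_k$ changes, all $N$ buffers are needed for the sum to telescope.

## 4 CONVERGENCE ANALYSIS

We state the assumptions, then three lemmas on the buffers, then the main results. The proofs are in the supplementary materials.

### 4.1 Assumptions

**Assumption 1 (Objective).** *$\nabla f$ is $L$-Lipschitz and $f(x_1)-\inf f\le D$.*

**Assumption 2 (Stochastic gradient).** *$P_x$ has mean $\nabla f(x)$, and $\int|g|^4P_x(dg)\le G^4$.*

**Assumption 3 (Schedule).** *The sets $S_k$ and delays $\tau_k^i\in\{0,\dots,T\}$ are deterministic. Every worker is selected at least once in any $T$ consecutive iterations.*

This implies $N\le MT$. The *round-robin* schedule has $N=MT$, selects $T$ groups of $M$ workers cyclically, and has a common delay $\tau\in\{0,\dots,T\}$. With $\tau=T-1$ it describes equally fast workers that are never idle.

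**Assumption 4 (Contraction).** *For some $\alpha\in(0,1)$ and all $v$, both $\mathbb E|R(v)|^2$ and $\mathbb E|R_0(v)|^2$ are at most $\alpha^2|v|^2$. Moreover, $|R(v)|\le|v|$ almost surely.*

The last condition is automatic for sparsifiers and for deterministic contractive compressors.

**Assumption 5 ($\beta$-regular noise).** *For $\beta=0$ nothing is assumed. For $0<\beta\le1$, there are $H,p_0>0$ and $r_0\ge0$ such that, for all $x,x'$,*
$$\int(1+|g|)\,|P_x-P_{x'}|(dg)\le H|x-x'|^\beta,\qquad P_x\ge p_0U_{r_0}.$$
*Here $U_{r_0}$ is the uniform law on the ball of radius $r_0$ about zero. The point mass $U_0$ is allowed only if $Q$ is a sparsifier.*

For example, $P_x=\mathcal N(\nabla f(x),\sigma^2I)$ is $1$-regular if $\sigma>0$ and $\nabla f$ is bounded and Lipschitz. For lower bounds we use the class $\mathcal P_\beta$ of problems satisfying Assumptions 1, 2 and 5 with $L=D=G=H=1$, $p_0=1/2$ and $r_0=0$.

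### 4.2 Preliminary Lemmas

**Lemma 2.** *Under Assumptions 2 and 4, $\mathbb E|\delta_k^i|^4\le C$, $\|\delta_k\|\le C\chi$ and $\|\Omega_k\|\le CN/M$.*

If the model is frozen at $x$, a worker's buffer is a Markov chain with kernel $\mathcal K_xh(y)=\mathbb E\,h(R(y+g))$, where $g\sim P_x$. Put $V(y)=1+|y|$ and $\omega(x,x')=\min\{|x-x'|,1\}^\beta$.

**Lemma 3.** *Let Assumptions 1, 2 and 4 hold. Suppose that either Assumption 5 holds with $\beta>0$, or $\mathbb EQ$ is linear and $\beta=1$. Then there is a map $\mu$ such that the functions $h_m^x=\mathcal K_x^m\mathrm{id}-\mu(x)$, $m\ge0$, satisfy*
$$|h_m^x(y)|\le C\rho^mV(y),\qquad |h_m^x(y)-h_m^{x'}(y)|\le C\rho^m\omega(x,x')V(y). \tag{3}$$

The vector $\mu(x)$ is the long-run mean of the frozen buffer. The next lemma shows that the actual buffers track it on average. Let $\operatorname{diam}(j,k)=\max_{j\le t,t'\le k}\|x_t-x_{t'}\|$.

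**Lemma 4.** *Under Assumption 3 and the hypotheses of Lemma 3, for $k\ge0$,*
$$\Big\|\Omega_k-\frac NM\mu(x_{k+1})\Big\|\le C\Big[\chi+\frac{\sqrt N}M+\frac NM\Big(\rho^{\lfloor k/T\rfloor}+\sum_{m\ge0}\rho^m\operatorname{diam}\big(k-(m+3)T,\,k+1\big)^\beta\Big)\Big].$$

### 4.3 Convergence Guarantees and Lower Bounds

**Theorem 5.** *Under Assumptions 1–5, if $\gamma T\le c$, then*
$$\mathcal E\le C\Big(\frac1{\gamma K}+\frac\gamma M+\chi\gamma^2+\Big(\frac{\gamma N}M\Big)^{2/(1-\beta)}\Big), \tag{4}$$
*where the last term is omitted if $\beta=1$. If $\mathbb EQ$ is linear, the bound for $\beta=1$ holds without Assumption 5.*

For the lower bound, define
$$\varepsilon=(T/K)^{1/(3-\beta)},\qquad \zeta=\begin{cases}\varepsilon,&\chi=0,\\ \min\{\varepsilon,\,T/\sqrt{\gamma K}\},&\chi=1.\end{cases}$$

**Theorem 6.** *Let $Q$ be a value-dependent sparsifier, let Assumption 4 hold, and let $\beta\in[0,1]$. There are constants $c,T_0$ with the following property. Suppose that $T\le cK$, and that $T\ge T_0$ if $\chi=1$. For every $M$, every round-robin schedule and every $\gamma>0$, some problem in $\mathcal P_\beta$ with convex $f$ has*
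$$\mathcal E\ge c\,\zeta^2 .$$
*For Top-$q$ with $1\le q\le d-2$ and $\beta=0$, the stochastic gradients can be taken to be $\nabla F(x,\xi)$, where $\xi$ takes at most six values and each $F(\cdot,\xi)$ has a $1$-Lipschitz gradient.*

Let $\mathcal E_\beta^*=\inf_{\gamma>0}\sup\mathcal E$. The supremum is over $\mathcal P_\beta$ and over all $N$ and all schedules satisfying Assumption 3.

**Corollary 7.** *Let $Q$ be a value-dependent sparsifier and let Assumption 4 hold. If $T\ge T_0$ and $M^3T\le cK$, then*
$$\mathcal E^*_\beta=\Theta\Big(\frac1{\sqrt{MK}}+\Big(\frac TK\Big)^{2/(3-\beta)}\Big).$$
*In this range, $\mathcal E_\beta^*=O(1/\sqrt{MK})$ if and only if $T=O(K^{(1+\beta)/4}M^{-(3-\beta)/4})$.*

**Remark 2.** For $\beta=0$ the threshold reads $M^3T^4=O(K)$. Up to constants, this is condition (24) of [Yan et al., 2021].

**Remark 3.** Synchronous error-feedback SGD is the case $T=1$, $M=N$, $\tau=\chi=0$. For a value-dependent sparsifier, Theorem 5 with the learning rate of Section A.8 gives error $O((NK)^{-1/2}+K^{-2/(3-\beta)})$. Theorem 6 shows that the second term is unavoidable for every $N$. The worst-case rate $O(1/\sqrt{NK})$ is thus attained exactly when $K\gtrsim N^{(3-\beta)/(1+\beta)}$. This ranges from $N^3$ down to $N$.

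**Remark 4.** Theorem 6 allows $\tau=0$, so the obstruction comes from the ratio $N/M$, which is of order $T$ when all workers compute concurrently. It also shows that a restriction such as the participation clause of Assumption 3 is needed in Corollary 5 of Yan et al. With their learning rate, fixed $M$, zero delays and $N/M=\lfloor cK\rfloor$, the worst-case error stays bounded away from zero.

## 5 HARD INSTANCES

### 5.1 Zero-mean Noise that Biases the Buffer

Relabel the coordinates so that $\mathbb EQ$ is nonlinear on $\mathcal H=\{v:(v)_d=0\}$. Let $R^m$ denote $m$ successive independent applications of $R$.

**Lemma 8.** *There is a finitely supported, zero-mean law $\nu$ on $\mathcal H$ such that, after relabeling the first $d-1$ coordinates,*
$$b:=\sum_{m\ge0}b_m\ne0,\qquad\text{where } b_m=\mathbb E\big(R^{m+1}(\xi)\big)_1,\quad \xi\sim\nu .$$

We call a draw from $\nu$ a *kick*. Kicks of frequency $w$ do not change $\nabla f$, but they displace the first coordinate of the model by about $\gamma Twb$. We make the frequency oscillate, using the last coordinate as a clock.

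### 5.2 The Construction

Write $s=(x)_1$ and $z=(x)_d$. Let $\psi$ be the Huber function, with $\psi(0)=0$ and $\psi'(t)=\max\{-1,\min\{t,1\}\}$. Fix a small constant $p$ and put $a=\min\{1,(\gamma K)^{-1/2}\}$. Given $\lambda\in(0,1]$, $\ell>0$ and $0\le w\le p\min\{1,\ell^\beta\}$, let
$$f(x)=\frac p\lambda\psi(\lambda s)+pa\,\psi(z),\qquad x_1=(1+2\gamma Ka)\,\mathbf e_d. \tag{5}$$
A query returns one of four types of input:

| Type | Value | Probability |
|---|---|---|
| signal | $\operatorname{sign}(s)\,\mathbf e_1$ | $p\lvert\psi'(\lambda s)\rvert$ |
| clock | $a\operatorname{sign}(z)\,\mathbf e_d$ | $p\lvert\psi'(z)\rvert$ |
| kick | $\xi\sim\nu$ | $w(1+\sin(z/\ell))/2$ |
| null | $0$ | the remainder |

The mean is $\nabla f(x)$. The function $f$ is convex with a $1$-Lipschitz gradient, and $f(x_1)-\inf f\le3p$. The fourth moment is at most $Cp$, and the null type has probability at least $1-3p$. The weighted variation in Assumption 5 is at most $C(p+w\ell^{-\beta})|x-x'|^\beta$. Hence the problem belongs to $\mathcal P_\beta$ when $p$ is small.

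Two simpler instances handle small and large learning rates.

**Lemma 9.** *Let $Q$ be a sparsifier and let Assumption 4 hold.*

*(a) If $T\le cK$, some convex problem in $\mathcal P_\beta$ has $\mathcal E\ge ca^2$ under round robin.*

*(b) If $M\le cK$ and $\gamma\ge K^{-1/2}$, some convex problem in $\mathcal P_\beta$ has $\mathcal E\ge c\min\{\gamma/M,M^{-2}\}$ when $N=M$ and all delays are zero.*

## 6 CONCLUDING REMARK

For value-dependent sparsifiers, the staleness exponents $1/4$ and $1/2$ are the endpoints of a sharp scale indexed by the regularity of the noise. The lower bounds concern A-DS with a constant learning rate, and the hard problem depends on that rate. For $\beta>0$ they use the general oracle model. We have not optimized the constants, which may be exponential in $d$. Their best values, and the effect of varying learning rates, are not settled here.

# Supplementary Materials

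## A THEORETICAL PROOF

### A.1 Proofs of Lemmas 1 and 2

Unselected buffers do not change, so $\delta_{k-1}+\Delta_k-\delta_k=\bar g_k+\Omega_{k-1}-\Omega_k$. Summing gives (2).

Assumption 4 gives $\mathbb E|R(v)|^4\le\alpha^2|v|^4$. By Minkowski's inequality, a worker's update takes a buffer of $L^4$ norm $t$ to one of $L^4$ norm at most $\sqrt\alpha(t+G)$. These norms are therefore bounded, and so is $\|\Delta_k\|$. Next, $\|\delta_k\|\le\alpha(\|\delta_{k-1}\|+\|\Delta_k\|)$, and $\delta_k=0$ if $\chi=0$. The bound on $\Omega_k$ follows from the triangle inequality. □

### A.2 Proof of Lemma 3

If $\mathbb ER(v)=Av$, then $A$ has operator norm at most $\alpha$. Take $\mu(x)=(I-A)^{-1}A\nabla f(x)$. Then $h_m^x(y)=A^m(y-\mu(x))$, and (3) follows because $\nabla f$ is bounded and Lipschitz.

Under Assumption 5 we use the following form of Harris' theorem [Hairer and Mattingly, 2011]. Suppose that a kernel satisfies $\mathcal KW\le\alpha W+b_*$ for a function $W\ge0$. Suppose also that $\mathcal K(y,\cdot)\ge c_*\nu_*$ whenever $W(y)\le B_*$, where $\nu_*$ is a probability measure, $c_*>0$ and $B_*>2b_*/(1-\alpha)$. Then $\mathcal K$ has a unique invariant law. If $\Pi$ denotes integration against that law, then $\|\mathcal K^m-\Pi\|_{\rm op}\le C\rho^m$ in the operator norm induced by $\sup|h|/(1+W)$. The constants depend only on $\alpha,b_*,B_*,c_*$.

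Take $W(y)=|y|$, $b_*=G/(1-\alpha)$ and $B_*=3b_*/(1-\alpha)$. Every positive power of $\mathcal K_x$ satisfies the drift condition. We check the minorization for one power, uniformly in $x$.

- *Case $r_0=0$.* For $v\ne0$, contraction gives $\Pr(R(v)=v)\le\alpha^2$. Otherwise the sparsifier removes a nonzero coordinate. Hence $\mathcal K_x^d(y,\{0\})\ge(p_0(1-\alpha^2))^d$ for every $y$.
- *Case $r_0>0$.* Put $\alpha'=(1+\alpha)/2$. By Markov's inequality, $|R(v)|\le\alpha'|v|$ with probability at least $1-\alpha/\alpha'$. An input has norm at most $(1-\alpha')r_0/4$ with probability at least $c$. A fixed number of steps with both properties takes $|y|\le B_*$ to $|y|\le r_0/2$. The law of $y+g$ then dominates $p_02^{-d}U_{r_0/2}$. Applying $R$ gives the minorization.

The unique invariant law of this power is also invariant for $\mathcal K_x$, and the powers of $\mathcal K_x$ have bounded norms. Thus $\|\mathcal K_x^m-\Pi_x\|_{\rm op}\le C\rho^m$ for all $m$ and $x$.

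Since $V(R(y+g))\le V(y)(1+|g|)$, Assumptions 2 and 5 give $\|\mathcal K_x-\mathcal K_{x'}\|_{\rm op}\le C\omega(x,x')$. The identity
$$\Pi_x-\Pi_{x'}=\Pi_x(\mathcal K_x-\mathcal K_{x'})\sum_{m\ge0}(\mathcal K_{x'}^m-\Pi_{x'})$$
gives the same bound for $\Pi_x-\Pi_{x'}$. Put $A_x=\mathcal K_x-\Pi_x$. For $m\ge1$ we have $A_x^m=\mathcal K_x^m-\Pi_x$, and
$$A_x^m-A_{x'}^m=\sum_{j<m}A_x^j(A_x-A_{x'})A_{x'}^{m-1-j}$$
has norm at most $Cm\rho^{m-1}\omega(x,x')$. Set $\mu(x)=\Pi_x\mathrm{id}$ and enlarge $\rho$. □

### A.3 Proof of Lemma 4

Fix a worker, selected $n\ge\lfloor k/T\rfloor$ times up to iteration $k$. Let $y_j$ be its buffer after its $j$-th selection and $\hat x_j$ the corresponding query point, with $y_0=0$ and $\hat x_0=x_1$. Writing $j=n-m$, telescoping gives
$$y_n-\mu(\hat x_n)=h_n^{\hat x_0}(0)+\sum_{m<n}(Z_m+Z_m'),$$
$$Z_m=h_m^{\hat x_j}(y_j)-h_{m+1}^{\hat x_j}(y_{j-1}),\qquad Z'_m=h_{m+1}^{\hat x_j}(y_{j-1})-h_{m+1}^{\hat x_{j-1}}(y_{j-1}).$$
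The first term has norm at most $C\rho^{\lfloor k/T\rfloor}$. We now fix $m$ and sum over workers, taking absent terms to be zero.

Order all worker updates by iteration and then by worker index. Each $Z_m^i$ has zero mean given everything before its update, and the position of that update is deterministic. These terms are therefore orthogonal, and $\|\sum_iZ_m^i\|\le C\rho^m\sqrt N$.

By (3), $|Z_m'^{\,i}|\le C\rho^m\omega_iV_i$, where $\omega_i=\omega(\hat x_j,\hat x_{j-1})$ and $V_i=V(y_{j-1})$ for worker $i$. By Assumption 3, both query points have indices in $[k-(m+3)T,k]$. Put $d_*=\operatorname{diam}(k-(m+3)T,k+1)$ and $X=\sum_i\omega_i^2$. Then $X\le N$, and Jensen's inequality gives $\mathbb EX\le Nd_*^{2\beta}$.

To control the $V_i$, note that $\mathbb E[|y_j|^2\mid\text{past}]\le\theta|y_{j-1}|^2+C$ with $\theta=(1+\alpha^2)/2$. Hence
$$|y_j|^2\le C+\sum_{l=1}^j\theta^{j-l}\big(|y_l|^2-\mathbb E[|y_l|^2\mid\text{past}]\big).$$
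The bracketed terms are orthogonal across updates and workers, and have bounded second moments by Lemma 2. Thus $\sum_iV_i^2\le CN+Y$ with $\mathbb EY^2\le CN$. By the Cauchy–Schwarz inequality and $X^2\le NX$,
$$\mathbb E\Big(\sum_i\omega_iV_i\Big)^2\le\mathbb E[X(CN+Y)]\le CN\,\mathbb EX+\mathbb EY^2\le C(N^2d_*^{2\beta}+N).$$

Finally, (3) with $m=0$ gives $\|\mu(\hat x_n)-\mu(x_{k+1})\|\le C\operatorname{diam}(k-3T,k+1)^\beta$. Sum over $m$, divide by $M$ and add $\|\delta_k\|\le C\chi$. □

### A.4 Proof of Theorem 5

We view a block of iterations as one inexact gradient step. Put $B=\lfloor1/(36L\gamma)\rfloor$ and $h=\gamma B$. For small $c$ we have $B\ge T$ and $1/(72L)\le h\le1/(36L)$. Let $t_n=1+nB$ and define
$$d_n=\operatorname{diam}(t_n,t_{n+1}),\qquad u_n=\|\nabla f(x_{t_n})\|,$$
$$\mathrm{err}_n=\max_{t_n\le j\le k\le t_{n+1}}\|x_k-x_j+\gamma(k-j)\nabla f(x_{t_n})\|.$$
Then $d_n=0$ for $n<0$, and $d_n\le hu_n+\mathrm{err}_n$ for $n\ge0$. By (2),
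$$\mathrm{err}_n\le hL(d_{n-1}+d_n)+\gamma G\sqrt{B/M}+\gamma\max_{j,k}\|\Omega_{k-1}-\Omega_{j-1}\|.$$

Apply Lemma 4 at $k-1$ and at $j-1$, and use $\|\mu(x_k)-\mu(x_j)\|\le Cd_n^\beta$. The $m$-th window in that lemma lies within blocks $n-m-4,\dots,n$. With $\kappa=\gamma N/M\le c$, we obtain
$$\mathrm{err}_n\le hL(d_{n-1}+d_n)+C\Big(\chi\gamma+\sqrt{\gamma/M}+\kappa\rho^n+\kappa\sum_{l\ge0}\rho^ld_{n-l}^\beta\Big). \tag{6}$$
For $\beta=0$, (6) follows directly from Lemma 2, with the convention $t^0=1$.

For $\beta<1$ and any $\eta>0$, Young's inequality gives $\kappa t^\beta\le\eta t+C_\eta\kappa^{1/(1-\beta)}$. For $\beta=1$ we have $\kappa t\le\eta t$ once $c\le\eta$. Put
$$E=\chi\gamma+\sqrt{\gamma/M}+\kappa^{1/(1-\beta)},$$
omitting the last term if $\beta=1$. Continue the run to the end of $\bar n=\lceil K/B\rceil$ blocks, and let $[\cdot]$ be the Euclidean norm of a sequence over $0\le n<\bar n$. For a small fixed $\eta$, (6) gives
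$$[\mathrm{err}]\le\tfrac19[d]+C(1+E\sqrt{\bar n}).$$
Since $[d]\le h[u]+[\mathrm{err}]$, it follows that
$$[\mathrm{err}]\le\tfrac h8[u]+C(1+E\sqrt{\bar n}). \tag{7}$$

As $h\le1/L$, smoothness gives
$$\mathbb Ef(x_{t_{n+1}})\le\mathbb Ef(x_{t_n})-\frac h2u_n^2+\frac{\mathrm{err}_n^2}{2h}.$$
Summing yields $h^2[u]^2\le2hD+[\mathrm{err}]^2$. With (7), this gives $[u]^2+[d]^2\le C(1+E^2\bar n)$. Because $E\le C$,
$$\mathcal E\le\frac BK\sum_{n<\bar n}(u_n+Ld_n)^2\le C\Big(\frac1{\gamma K}+E^2\Big).\qquad\square$$

### A.5 Proof of Lemma 8

The series $W(v)=\sum_{m\ge1}\mathbb ER^m(v)$ converges by contraction, and $W$ maps $\mathcal H$ into itself. Suppose that $\mathbb EW(\xi)=0$ for every finitely supported, zero-mean $\xi$ in $\mathcal H$.

Laws on $\{v,-tv\}$ give $W(-tv)=-tW(v)$ for $t>0$, so $W$ is homogeneous. Uniform laws on $\{v,v',-v-v'\}$ then give additivity. Thus $W$ is a linear map $A$ on $\mathcal H$.

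The identity $W(v)=\mathbb E[R(v)+W(R(v))]$ becomes $Av=(I+A)\mathbb ER(v)$. If $y\in\mathcal H$ and $y^\top(I+A)=0$, this gives $y^\top A=0$, and hence $y=0$. Therefore $I+A$ is invertible, and $\mathbb ER=(I+A)^{-1}A$ is linear on $\mathcal H$. This contradicts value dependence. □

### A.6 Proof of Lemma 9

From here on, the constants $C$ do not depend on $p$ or on the constants chosen after it. We first record three estimates that are also used in Section A.7.

If every input satisfies $|(g)_d|\le a$ and $x_1$ is as in (5), then (2) gives $z_j\ge1+\gamma Ka-\gamma|(\Omega_{j-1})_d|$ for $1\le j\le K$. Hence
$$\Pr(z_j<1)\le\frac{\mathbb E|(\Omega_{j-1})_d|}{Ka}. \tag{8}$$

Next suppose that $\partial_sf=p\psi'(\lambda s)$, $s_1=0$ and $\lambda=1/(\gamma B)$ for an integer $B$ with $N/M\le B\le K/10$. Draw $k$ uniformly from $\{1,\dots,\lfloor K/2\rfloor\}$, independently of the run, and put $u=\sqrt{3\mathcal E}/p$. Then
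$$\|\psi'(\lambda s_{k+t})\|\le u\qquad\text{for every fixed integer } t\le4B+1. \tag{9}$$

For any $s,s'$, the number $X=\lambda(s'-s)$ satisfies
$$|X|\le\big(|\psi'(\lambda s)|+|\psi'(\lambda s')|\big)(1+|X|).$$
Indeed, either both arguments lie in $[-1,1]$ or the first factor is at least $1$. For iterates at most $2B$ apart, Lemmas 1 and 2 give $\|X\|\le C$. By the Cauchy–Schwarz inequality,
$$\gamma^{-1}\mathbb E|s_{k+t'}-s_{k+t}|\le CBu\qquad(0\le t\le t'\le4B+1,\ \ t'-t\le2B). \tag{10}$$

*(a)* Keep only the term $pa\psi(z)$ of (5), with its clock inputs. All inputs have norm at most $a$, so contraction gives $\mathbb E|\Omega_j|\le CTa$. By (8), $\Pr(z_j<1)\le CT/K\le1/2$. Hence $\mathcal E\ge p^2a^2/2$.

*(b)* Take $f=p\psi(\lambda s)/\lambda$ and $x_1=0$. Use the signal inputs together with noise inputs $\pm\mathbf e_1$, each of probability $p/2$. Put $B=\lceil\max\{n_1M,1/\gamma\}\rceil$ for a large constant $n_1\ge1/p$, and $\lambda=1/(\gamma B)\le1$. For small $c$ we have $B\le K/10$.

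The noise inputs contribute $S/M$ to $\sum_{t=k}^{k+B-1}(\bar g_t)_1$, where $S$ is a sum of $MB$ independent symmetric variables. Here $\mathbb ES^2=pMB$ and $\mathbb ES^4\le4(pMB)^2$, so Hölder's inequality gives $\mathbb E|S|\ge\frac12\sqrt{pMB}$. By (9), the signal inputs contribute at most $Bu$ in expected absolute value. Equations (2) and (10) and Lemma 2 now yield
$$\tfrac12\sqrt{pB/M}\le C+CBu.$$
For large $n_1$ this implies $\mathcal E\ge c/(BM)\ge c\min\{\gamma/M,M^{-2}\}$. □

### A.7 Proof of Theorem 6

If $a\ge\varepsilon$, apply Lemma 9(a). Assume therefore that $a=(\gamma K)^{-1/2}<\varepsilon$.

We will choose constants in this order: $p$ small, $n_0\ge2/p$ large, $\eta\le p/(2n_0)$ small, $T_0$ large and $c$ small. Use the problem of Section 5.2 with
$$n=\lceil n_0\varepsilon^{\beta-1}\rceil,\quad B=nT,\quad\lambda=\frac1{\gamma B},\quad\ell=\frac{2\gamma paB}\pi,\quad w=\eta n\zeta .$$
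Since $T=K\varepsilon^{3-\beta}$, we have $n_0K\varepsilon^2\le B\le2n_0K\varepsilon^2\le K/10$. In particular $\gamma B\ge n_0\varepsilon^2/a^2$, so $\lambda\le1$ and $\ell\ge\varepsilon$. Also $w\le p\varepsilon^\beta$, so the parameters are admissible. From $a\le\zeta$ and $\chi\zeta\le Ta$ we get
$$a\le w/\eta,\qquad\chi w\le\eta aB. \tag{11}$$

Take $k$ and $u$ as in (9). It suffices to prove $u\ge cw/n$, so we may assume $u\le w$. Put
$$\vartheta=(pn)^{-1/2}+\eta/p,$$
which is at least $1/n$.

**Step 1: inputs leave the buffers quickly.** Whatever the past, a worker's next input is null with probability at least $1/2$. As in Section A.2, its buffer is emptied within $d$ further selections with probability at least $((1-\alpha^2)/2)^d$. The conditional probability that it stays nonzero for $m$ selections is therefore at most $C\rho^m$, where we take $\rho\ge\alpha$. Every nonzero stretch starts with a non-null input, which has probability at most $3p$. Hence
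$$\Pr(\delta_j^i\ne0)\le Cp. \tag{12}$$

Let $I^{i,l}_{j,m}$ indicate that coordinate $l$ of buffer $i$ is nonzero after iteration $j$ and after each of that worker's next $m$ selections. A sparsifier either clears a coordinate or retains it in full. Under round robin, therefore,
$$(\Omega_j-\delta_j)_l=\sum_{t=0}^{j-1}\frac1M\sum_{i\in S_{j-t}}(g^i_{j-t})_l\,I^{i,l}_{j-t,\lfloor t/T\rfloor}. \tag{13}$$
Given the input and its past, each indicator has mean at most $C\rho^{\lfloor t/T\rfloor}$.

For $j=k+t$ with fixed $t\le4B$, (9) gives $\mathbb E|g|\le C(pa+w)$ for the inputs of iteration $j$. Here inputs and buffers with nonpositive indices count as zero. Applying $\mathbb E|R(v)|\le\alpha|v|$ at the workers, and then $\mathbb E|R_0(v)|\le\alpha|v|$ at the master, gives the first bound below. The second follows from (11) and (13):
$$\mathbb E|\delta_j|\le C\chi(pa+w),\qquad\mathbb E|(\Omega_j)_d|\le C(Tpa+\chi w)\le CpaB\vartheta. \tag{14}$$

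**Step 2: the clock is accurate.** Put $\theta_j=z_j/\ell$. By (8) and (14), $\Pr(z_j<1)\le C\vartheta$ for the same indices $j$. The variable $(\bar g_j)_d$ has conditional mean $pa\psi'(z_{j-\tau})$ and conditional variance at most $Cpa^2$. For $0\le t\le4B$, (2) therefore gives
$$\mathbb E|z_{k+t}-z_k+\gamma pat|\le C\gamma\big(a\sqrt{pB}+paB\vartheta\big).$$
Dividing by $\ell$,
$$\mathbb E\Big|\theta_{k+t}-\theta_k+\frac{\pi t}{2B}\Big|\le C\vartheta. \tag{15}$$

**Step 3: the buffers follow the clock.** Define
$$\sigma_r=\sin(\theta_k-r\pi/2),\qquad J=\sum_{r=1}^4\sigma_r\,(\Omega_{k+rB})_1 .$$
Then $\sigma_3=-\sigma_1$, $\sigma_4=-\sigma_2$ and $\sum_r\sigma_r^2=2$. Expand $J$ by (13), writing $m=\lfloor t/T\rfloor$. Three contributions to $\mathbb EJ$ are bounded directly in absolute value.

- The master's buffer contributes at most $C\chi w/\eta$, by (11) and (14).
- Signal inputs contribute at most $CTu$, by (9).
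- Kicks with $m\ge n-1$ contribute at most $CTw\rho^n\le CTw\vartheta$.

It remains to treat a kick $\xi$ with $m\le n-2$. Its query index is $j'=k+rB-t-\tau\ge k$, so $\sigma_r$ is determined before the input is drawn. Apply the worker's next $m+1$ compressor draws, starting with the current one, to $\xi$ alone. Let $Y_m$ be the first coordinate of the resulting residual.

The term $(\xi)_1I$ in (13) equals $Y_m$ if the buffer was empty before the kick and the next $m$ inputs are null. By (12), the probability that a kick occurs and these conditions fail is at most $Cwp(m+1)$. Both variables are bounded, and both have expected absolute value at most $C\rho^m$ given a kick. Replacing the term by $Y_m$ thus changes its contribution by at most
$$Cw\min\{p(m+1),\rho^m\}\le Cw\sqrt{p(m+1)\rho^m}.$$
The total change is at most $CTw\sqrt p$.

After the replacement, the contribution of the pair $(r,t)$ is exactly
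$$\frac{wb_m}2\,\mathbb E\big[\sigma_r(1+\sin\theta_{j'})\big]. \tag{16}$$
By (15) and $(t+\tau)/B\le(m+2)/n$, we have $\mathbb E|\sin\theta_{j'}-\sigma_r|\le C(m+2)\vartheta$. Each $m$ corresponds to $T$ values of $t$, and $|b_m|\le C\rho^m$. Since $\sum_r\sigma_r(1+\sigma_r)=2$, summing gives
$$|\mathbb EJ-bTw|\le CTw\Big(\sqrt p+\vartheta+\frac\chi{\eta T}\Big)+CTu.$$
Choose $p,n_0,\eta,T_0$, in that order, so that the first term on the right is at most $|b|Tw/2$. Then
$$|\mathbb EJ|\ge\tfrac12|b|Tw-CTu. \tag{17}$$

**Step 4: oscillating buffers force large gradients.** We have
$$J=-\sum_{r=1}^2\sigma_r\,(\Omega_{k+(r+2)B}-\Omega_{k+rB})_1 .$$
For $j=k+rB$, (2) gives
$$(\Omega_{j+2B}-\Omega_j)_1=\frac{s_{j+2B+1}-s_{j+1}}\gamma+\sum_{t=j+1}^{j+2B}(\bar g_t)_1 .$$
The first term is bounded by (10). Since $\sigma_r$ is determined before iteration $t$,
$$|\mathbb E[\sigma_r(\bar g_t)_1]|=p\,|\mathbb E[\sigma_r\psi'(\lambda s_{t-\tau})]|\le u .$$
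Hence $|\mathbb EJ|\le CBu$. With (17), this yields $u\ge cTw/B=c\eta\zeta$. Thus $\mathcal E=p^2u^2/3\ge c\zeta^2$.

**Smooth sample functions for Top-$q$.** Let $\beta=0$ and put
$$v=\mathbf e_1+\mathbf e_2+2\sum_{l=3}^{q+1}\mathbf e_l,\qquad\phi(x)=\iota\sin(z/\ell)\arctan((x)_2).$$
Choose $\iota>0$ so small that $|\nabla\phi|\le pa$ and $2\nabla\phi$ is $1$-Lipschitz. Use these six sample functions:

- $\psi(\lambda s)/\lambda$ (signal) and $a\psi(z)$ (clock), each with weight $p$;
- $\langle v,x\rangle+\phi$, $-\langle v,x\rangle+\phi$ and $-2\phi$ (kicks), each with weight $w/3$;
- the zero function, with the remaining weight.

Their mean is (5). The inputs are bounded, and are non-null with probability at most $3p$. The signal still has expected magnitude $p|\psi'(\lambda s)|$. Moreover $|(g)_d|\le a$, $\mathbb E|(g)_d|\le Cpa$ and $\mathbb E(g)_d^2\le Cpa^2$. Lemma 9(a) and all the estimates above therefore remain valid, except for formula (16).

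For the first two kicks, coordinates $1$ and $2$ compete for the last of the $q$ places. The sign of $\partial_2\phi$, which is the sign of $\sin\theta_{j'}$, decides the winner. If it is positive, the first kick leaves $+1$ in coordinate $1$ and the second leaves $0$. If it is negative, they leave $0$ and $-1$. The third kick has no first coordinate. A retained first coordinate is sent at the next null input, so $Y_m=0$ for $m\ge1$.

Thus (16) is replaced by $0$ for $m\ge1$, and by $\frac w3\mathbb E[\sigma_r\operatorname{sgn}(\sin\theta_{j'})]$ for $m=0$. Here $\operatorname{sgn}(0)$ stands for a value in $[-1,1]$ that depends on tie-breaking. We have
$$\sigma\operatorname{sgn}(\sigma')\ge|\sigma|-2|\sigma-\sigma'|\qquad\text{and}\qquad\sum_r|\sigma_r|\ge2 .$$
So (17) holds with $b=2/3$, and Step 4 finishes the proof. □

### A.8 Proof of Corollary 7

For the upper bound, take $\gamma=c\min\{\sqrt{M/K},\ \varepsilon^{1-\beta}/T\}$ in (4). Since $N/M\le T=K\varepsilon^{3-\beta}$,
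$$\mathcal E\le C\big((MK)^{-1/2}+\varepsilon^2+\chi M/K\big).$$
The last term is at most $(MK)^{-1/2}$ because $M^3\le K$.

For the lower bound, fix $\gamma>0$. If $\gamma\le\sqrt{M/K}$, Lemma 9(a) gives a problem with $\mathcal E\ge c(MK)^{-1/2}$. Otherwise Lemma 9(b) does, again because $M^3\le K$.

It remains to find a problem with $\mathcal E\ge c\varepsilon^2$. If $\zeta=\varepsilon$, Theorem 6 provides one. Otherwise
$$\gamma>\frac{T^2}{K\varepsilon^2}=T\varepsilon^{1-\beta}\ge\varepsilon\ge K^{-1/2}.$$
Since $\varepsilon\le(T/K)^{1/3}\le1/M$, Lemma 9(b) then gives $\mathcal E\ge c\varepsilon^2$.

Finally, $\varepsilon^2=O((MK)^{-1/2})$ is equivalent to $T=O(K^{(1+\beta)/4}M^{-(3-\beta)/4})$. □
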